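# Uniform Fairness Squares the Regret of Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that allocates exposure by a contextual bandit may promise never to favor a participant over one of equal or greater merit. Zhang and Wang (2026) require this promise to hold at all contexts simultaneously. For linear rewards in fixed dimension, they show that it raises the minimax regret only from $\log T$ to $\log^2T$. We show that this mild price does not extend to rich feature sets. We determine the minimax regret of uniformly fair policies up to constants, jointly in the horizon, confidence level and corruption budget $C$. The result covers every symmetric convex parameter class under Gaussian contexts, and every ellipsoid under contexts uniform on a cube. Without corruption, this regret is either linear or, up to logarithms, at least the square of the regret attainable when fairness is required only at the contexts that arrive. In dimension $d$ and at long horizons, it is of order $d^2\log T+d\log^2T+\sqrt d\,C$. When the $j$th feature has variance $j^{-2}$, fairness at the arriving contexts, at each fixed context, and at all contexts at once cost $T^{1/3}$, $T^{1/2}$ and $T^{2/3}$, up to logarithms.

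## 1 Introduction

A marketplace that chooses which seller to show to each visitor distributes income while it learns about demand. It may therefore promise that one seller will be favored over another only when that seller is truly the better match. This is the meritocratic fairness of Joseph et al. (2016). Merits are learned from noisy and possibly manipulated feedback, so the promise can hold only with high probability, and the platform must decide which visitors it covers.

There are three natural choices. The promise may cover the visitors who actually arrive. It may cover any single profile, however rare, that an auditor names in advance. Or it may cover all profiles at once, and so survive an auditor who inspects the learned policy before searching for a violation.

Zhang and Wang (2026) introduced the last criterion, *uniform fairness*. For linear rewards under a margin condition, they proved that its minimax regret is of order $\log^2T+C$, which suggests that the strongest promise is nearly free. Their constants, however, depend on the dimension, and their lower bound uses a single covariate.

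Platforms describe visitors by many features, which raises three questions: *How does the cost of uniform fairness depend on the reward class? How much of it is due to covering all contexts simultaneously? And does corruption still add only a term of order $C$?*

We find that a class with effective dimension $D_T$ admits regret $\widetilde O(D_T)$ under the first promise, while the third costs $\widetilde\Theta(\min\{T,D_T^2\})$. The second promise can be polynomially separated from both. The corruption term can exceed $C$ by a power of the dimension or of the horizon. All of this occurs with two arms, each clearly optimal on a constant fraction of the contexts.

### 1.1 Main Contributions

#### 1.1.1 A Sharp Characterization of Uniform Fairness

Theorems 1 and 2 express the minimax regret through the localized Gaussian width of the parameter class, with no logarithmic gap. The main step is the lower bound. We draw a hidden context and choose the parameter that raises one arm's reward there the most. A uniformly fair policy must hedge at that context. The data reveal little about which context was drawn, so the policy must hedge at typical contexts too.

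#### 1.1.2 Separations and a Square Law

Theorems 3 and 4 treat the two weaker promises, and Theorem 5 derives the square law. Proposition 1 gives the exact dependence on $d$ for the uncorrupted linear class of Zhang and Wang.

**Table 1.** Minimax regret with failure probability $1/T$ and no corruption. The quantities $\phi,r_t,\nu_t,D_T$ are defined in Section 3.1.

| Class | Unconstrained or realized | Pointwise | Uniform |
|---|---|---|---|
| General | $\widetilde O(D_T)$ | $\Theta(\sum_t\phi(\nu_t))$ | $\Theta(\sum_t\phi(r_t+\nu_t))$ |
| Unit ball, $T\ge d^3$ | $\widetilde\Theta(d)$ | $\Theta(d\log^2T)$ | $\Theta(d^2\log T+d\log^2T)$ |
| Variances $j^{-a}$, $a>1$ | $\widetilde\Theta(T^{1/(a+1)})$ | $\Theta(T^{1/a}\log^{1-1/a}T)$ | $\Theta(T^{2/(a+1)})$ |

### 1.2 Related Work

**Fairness in Sequential Decision-Making.** Joseph et al. (2016, 2018) impose fairness at the contexts presented to the learner, and we use their chaining of confidence intervals. The closest work is Zhang and Wang (2026). We adopt their criterion, and their observation that regret accumulates in a confusion zone around the decision boundary. We determine the width of that zone for general classes. Xue et al. (2026) obtain polynomial rates in linear bandits under a different constraint, Lipschitz continuity of the policy in the context.

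**Linear Contextual Bandits and Corruption.** Our margin and optimal-region conditions follow Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). The corruption model, and the attack that cancels the difference between two instances, are standard (Lykouris et al., 2018; Bogunovic et al., 2021).

**Confidence Bands and Gaussian Widths.** It is classical that simultaneous bands are wider than pointwise intervals (Scheffé, 1953). Naiman (1984) and Genovese and Wasserman (2008) study their optimal widths. Our pointwise intervals are those of Donoho (1994), and our design bound uses the small-ball method (Mendelson, 2015).

The radius $r_t$ is familiar from constrained least squares (Chatterjee, 2014). It need not give the optimal estimation rate (Prasadan and Neykov, 2024), but it is exact for uniform fairness. Mourtada (2023) shows that local widths also enter the minimax regret of universal coding. The information inequality in our lower bound is the one used by Russo and Zou (2016) and Xu and Raginsky (2017) to control selection bias.

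### 1.3 Notation and Organization

We write $\mathbb B$ for the Euclidean unit ball and $a\wedge b=\min\{a,b\}$. For a set $S$, let $H_S(x)=\sup_{v\in S}x^\top v$ and $w(S)=\mathbb EH_S(g)$, where $g$ is standard Gaussian. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on the model constants $K,\sigma,\kappa,L,h,\tilde p$ introduced below. Tildes hide powers of $\log T$.

Section 2 defines the criteria. Section 3 characterizes uniform fairness, Section 4 compares it with the weaker criteria, and Section 5 concludes. All proofs are in the supplement.

## 2 Preliminaries

There are $K\ge2$ arms. In round $t\le T$, a context $x_t\in\mathbb R^{d-1}$ is drawn independently from a law with support $\mathcal X$. With $z=(1,x)$, arm $k$ has mean reward $f_k(x)=z^\top\beta_k$. The history $\mathcal F_{t-1}$ determines a rule $p_t(\cdot\mid x)$. The learner draws $\pi_t\sim p_t(\cdot\mid x_t)$ and observes
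$$y_t=f_{\pi_t}(x_t)+c_t+\varepsilon_{\pi_t,t}.$$

The noises are independent, centered, $\sigma$-sub-Gaussian with $\sigma>0$, and independent of the contexts. The corruption $c_t$ may depend on the instance and on everything up to round $t$. It satisfies $\sum_t|c_t|\le C$ on every path, for a known $C\ge0$. The regret is
$$R_T=\mathbb E\sum_{t\le T}\big(\max_kf_k(x_t)-f_{\pi_t}(x_t)\big).$$

A rule $p$ is *fair at $x$* if $p(i\mid x)>p(j\mid x)$ implies $f_i(x)>f_j(x)$ for all arms $i,j$.

**Definition 1.** A policy satisfies each criterion below if the stated inequality holds for every instance in the class and every corruption strategy.

- *Uniform fairness:* $\mathbb P(p_t\text{ is fair at }x\text{ for all }t\text{ and all }x\in\mathcal X)\ge1-\delta$.
- *Pointwise fairness:* for each $x\in\mathcal X$, $\mathbb P(p_t\text{ is fair at }x\text{ for all }t)\ge1-\delta$.
- *Realized fairness:* $\mathbb P(p_t\text{ is fair at }x_t\text{ for all }t)\ge1-\delta$.

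The first criterion is that of Zhang and Wang, and it implies the other two. Let $\mathfrak R^{\rm U}$, $\mathfrak R^{\rm P}$ and $\mathfrak R^{\rm R}$ be the corresponding minimax regrets, with the supremum taken over instances and corruption strategies. Let $\mathfrak R^0$ be the unconstrained minimax regret. Throughout, $T\ge16$, $0<\delta\le1/T$ and $\ell=\log(1/\delta)$.

## 3 Uniformly Fair Linear Contextual Bandits

### 3.1 Linear Contextual Bandit Problem

Let $d\ge3$, and write $x=(u,\xi)$ with $u\in\mathbb R$ and $\xi\in\mathbb R^{d-2}$.

**Assumption 1 (Parameters).** Each $\beta_k$ lies in $\mathcal B=[-1,1]^2\times\Lambda$. The known set $\Lambda\subset\mathbb R^{d-2}$ is compact and convex, with $\Lambda=-\Lambda$ and $\max_{v\in\Lambda}\|v\|=1$.

Define
$$\Lambda_\rho=\Lambda\cap\rho\mathbb B,\qquad \omega(\rho)=w(\Lambda_\rho),\qquad \phi(\rho)=1\wedge\omega(\rho)^2 .$$
For real $t>0$, let $r_t$ be the unique positive solution of $\omega(r)=\sqrt t\,r^2$, and put
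$$D_t=t\,r_t^2,\qquad \nu_t=\sqrt{\ell/t}+C/t .$$
We call $D_t$ the effective dimension. For the unit ball, $D_t\asymp d$ once $t\ge d$.

**Assumption 2 (Contexts).** The context has an even log-concave density and identity covariance. The coordinate $u$ is independent of $\xi$, with density at most $1$ everywhere and at least $1/5$ on $[-1,1]$. For a constant $\kappa\ge1$:

- (a) $\mathbb Ee^{\lambda(F(x)-\mathbb EF(x))}\le e^{\kappa^2\lambda^2/2}$ for every convex $1$-Lipschitz $F$ and every $\lambda\ge0$;
- (b) $\mathbb EH_{\Lambda_\rho}(\xi)\ge\omega(\rho)/\kappa$ for every $\rho>0$.

Standard Gaussian contexts satisfy Assumption 2 for every $\Lambda$. Contexts uniform on $[-\sqrt3,\sqrt3]^{d-1}$ satisfy it for every ellipsoid $\Lambda$. In both cases $\kappa$ is absolute (Section A.1). A known covariance of $\xi$ can be absorbed into $\Lambda$.

**Assumption 3 (Margin and Optimal Regions).** For $i\ne j$ and $s>0$, $\mathbb P(0<|f_i(x)-f_j(x)|\le s)\le Ls$. Each set $Q_k=\{f_k>\max_{j\ne k}f_j+h\}$ has probability at least $\tilde p$.

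We fix the context law and constants $L\ge K$, $0<h\le1/(2K^2)$ and $0<\tilde p\le1/(7K)$. The problem class consists of all parameters and noise laws satisfying these assumptions.

### 3.2 Uniformly Fair Algorithm

Let $\psi$ clip a real number to $[-1,1]$, and let $V_\rho=2\mathcal B\cap\rho\mathbb B$. Given $n$ rounds of data, define
$$\hat\beta_k\in\arg\min_{\beta\in\mathcal B}M_k(\beta),\qquad M_k(\beta)=\sup_{v\in V_\rho}\Big|\frac1n\sum_{i:\pi_i=k}(y_i-z_i^\top\beta)\,\psi(z_i^\top v/\rho)\Big|. \tag{1}$$
Clipping limits the effect of corruption on $M_k$ to $C/n$, whatever the dimension.

**Algorithm 1.** The input is a constant $A\ge1$. Epoch $q\ge0$ consists of the rounds $2^q\le t<2^{q+1}$, and it uses one rule throughout.

1. In epoch $0$, choose uniformly among all arms.
2. In epoch $q\ge1$, set $n=2^{q-1}$ and $\rho=A(r_n+\nu_n)$. If $\rho>1$, choose uniformly among all arms.
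3. Otherwise, compute (1) from the previous epoch and form the closed intervals $I_k(x)=z^\top\hat\beta_k\pm H_{V_\rho}(z)$.
4. At context $x$, choose uniformly among the arms whose intervals lie in the rightmost connected component of $\bigcup_kI_k(x)$.

### 3.3 Fairness Guarantee and Regret Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. For a sufficiently large constant $A$, Algorithm 1 is uniformly fair and
$$R_T\lesssim\sum_{t=1}^T\phi(r_t+\nu_t).$$

The estimation error lies in $V_\rho$, so the intervals have typical length of order $\omega(\rho)$. The margin condition turns this into regret of order $\omega(\rho)^2$ per round.

### 3.4 Price of Fairness and Optimality Analysis

Algorithm 1 may look wasteful, since at each context it guards against the error most harmful at that context. The next theorem shows that no uniformly fair policy does better.

**Theorem 2.** Under Assumptions 1–3,
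$$\mathfrak R^{\rm U}\asymp\sum_{t=1}^T\phi(r_t+\nu_t).$$
The lower bound holds for every $\delta\le1/16$. It is attained with Gaussian noise, on instances where no corruption actually occurs.

The term $\nu_t$ comes from comparing two instances at a time. The term $r_t$ is the cost of simultaneity, and it remains when $\delta$ is a constant.

## 4 The Price of Uniformity

### 4.1 Pointwise and Realized Fairness

**Theorem 3.** Under Assumptions 1–3, $\ \mathfrak R^{\rm P}\asymp\sum_{t=1}^T\phi(\nu_t)$.

**Theorem 4.** Under Assumptions 1–3,
$$\mathfrak R^0\le\mathfrak R^{\rm R}\lesssim\sum_{t=1}^T1\wedge\ell\,(r_t+\nu_t)^2 .$$
If $\Lambda$ contains a centered $m$-dimensional Euclidean ball of radius $\sqrt{m/T}$, then $\mathfrak R^0\gtrsim m$.

With probability at least $1-\delta$, each rule of the policy in Theorem 4 is fair outside a set of contexts of probability $\delta/T$. The next result is therefore the price of covering that last small set.

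**Theorem 5 (Square Law).** Suppose Assumptions 1–3 hold, $C=0$ and $\delta=1/T$. Then $\mathfrak R^{\rm R}=\widetilde O(D_T)$ and $\mathfrak R^{\rm U}=\widetilde\Theta(T\wedge D_T^2)$. Moreover,
$$\mathfrak R^{\rm U}\ \gtrsim\ T\wedge\frac{(\mathfrak R^{\rm R})^2}{\log^4T}\ \ge\ T\wedge\frac{(\mathfrak R^{0})^2}{\log^4T}.$$

The exponent $2$ cannot be increased, as both examples below show.

### 4.2 Dependence on the Dimension

**Corollary 1.** Suppose Assumptions 1–3 hold and $(d-2)^{-1/2}\mathbb B\subseteq\Lambda$. Then
$$\mathfrak R^{\rm U}\asymp d(d+\ell)\log\Big(1+\frac T{d(d+\ell)}\Big)+T\wedge\sqrt d\,C,$$
$$\mathfrak R^{\rm P}\asymp d\ell\log\Big(1+\frac T{d\ell}\Big)+T\wedge\sqrt d\,C .$$
If $\Lambda=\mathbb B$, $C=0$, $\delta=1/T$ and $T\ge d$, then $\mathfrak R^0$ and $\mathfrak R^{\rm R}$ are $\widetilde\Theta(d)$.

Uniformly fair regret thus stays linear for about $d^2$ rounds, although about $d$ rounds suffice to learn the rewards to constant accuracy. Under Gaussian contexts the corollary also covers the unit $\ell_1$ ball, so this form of approximate sparsity gives no improvement.

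The cube instances satisfy the assumptions of Zhang and Wang with constants independent of $d$. Without corruption, they are the hardest instances in that class.

**Proposition 1.** Replace Assumptions 1 and 2 by the conditions of Zhang and Wang: an arbitrary context density on $[-r,r]^{d-1}$, $\|\beta_k\|\le b$, and $\mathbb E[zz^\top\mid Q_k]\succeq\lambda^*I$. Suppose that $r,b\ge\sqrt3$ and that $\lambda^*>0$ is small enough in terms of $K$ and $\tilde p$. For $C=0$, $\delta=1/T$ and $T\ge d^3$,
$$\mathfrak R^{\rm U}\asymp d^2\log T+d\log^2T,$$
with constants that also depend on $r,b,\lambda^*$.

For comparison, their threshold is of order $d\sqrt{\log T/t}$, which gives a term of order $d^2\log^2T$ in their upper bound. Their lower bound is $\Omega(\log^2T)$.

### 4.3 Features with Decaying Variances

Suppose the $j$th feature has variance $j^{-a}$, with $a>1$, and the coefficients have Euclidean norm at most one. Standardizing the features gives $\Lambda=\{v:\sum_jj^av_j^2\le1\}$. Under the cube law, the original features have Euclidean norm bounded independently of $d$.

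**Corollary 2.** For this $\Lambda$, suppose Assumptions 2 and 3 hold, $d\ge T+2$ and $\delta=1/T$. If $C=0$, then, with constants that also depend on $a$,
$$T^{\frac1{a+1}}\lesssim\mathfrak R^0\le\mathfrak R^{\rm R}\lesssim T^{\frac1{a+1}}\log T,\qquad \mathfrak R^{\rm P}\asymp T^{\frac1a}(\log T)^{1-\frac1a},\qquad \mathfrak R^{\rm U}\asymp T^{\frac2{a+1}}.$$
If $1\le C\le T$, the rates for $\mathfrak R^{\rm P}$ and $\mathfrak R^{\rm U}$ each gain the additive term
$$\begin{cases}C,&a>2,\\ C\log(eT/C),&a=2,\\ C^{2-2/a}\,T^{2/a-1},&1<a<2.\end{cases}$$

The three exponents of $T$ are distinct for every $a>1$. For $a<2$ the corruption term couples $C$ and $T$, an effect that Zhang and Wang found only for smooth rewards.

## 5 Conclusions and Discussion

We have determined the minimax regret of uniformly fair linear bandits over symmetric convex classes. In fixed dimension, uniform and pointwise fairness have the same order of regret. With many features they separate, and uniform fairness at least squares the regret, up to logarithms and the trivial ceiling $T$. Which contexts a fairness promise covers is therefore a major design decision for a platform.

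Several questions remain. We have not optimized the dependence on $K$ or $\sigma$, and we do not claim that (1) can be computed efficiently. The upper bound in Theorem 4 is shown to be nearly tight only in our examples. Nonconvex classes, such as exactly sparse vectors, would need a different way of combining time scales in the lower bound.

---

# Supplemental Material

## A Technical Proofs

### A.1 Supporting Facts

We use the following results, together with symmetrization, contraction, and the inequalities of McDiarmid, Sudakov–Fernique and Fano (Boucheron et al., 2013).

**(F1) Log-concavity.** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala, 2007). For a log-concave probability $\mu$, a symmetric convex set $E$ and $y\ge1$,
$$\mu((yE)^c)\le(1-\mu(E))^{(y+1)/2}$$
(Guédon, 1999). Hence $\mathbb E_\mu N^2\le c_0(\mathbb E_\mu N)^2$ for every seminorm $N$, with an absolute constant $c_0\ge1$.

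**(F2) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Suppose $\mathbb Ee^{v^\top X}\le e^{\tau^2\|v\|^2/2}$ for all $v$, and let $0\in S\subseteq R\mathbb B$. For an absolute constant $c$, the variable $\sup_{v\in S}|v^\top X|$ has mean at most $c\tau w(S)$. It exceeds $c\tau(w(S)+R\sqrt y)$ with probability at most $2e^{-y}$.

**(F3) Change of measure.** If $\mathbb E_Qe^{\lambda Y}\le e^{\lambda^2\tau^2/2}$ for all $\lambda\ge0$, then $\mathbb E_PY\le\tau\sqrt{2\,\mathrm{KL}(P\|Q)}$. For any event $\mathcal E$, $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$.

**(F4) Paley–Zygmund.** If $G\ge0$, $\mathbb EG\ge m>0$ and $\mathbb EG^2\le bm^2$, then $\mathbb P(G\ge m/2)\ge1/(4b)$.

**Properties of the width.** Since $\Lambda$ is convex, $\omega$ is nondecreasing and concave, with $\omega(0)=0$. So $\omega(\rho)/\rho$ is nonincreasing. Since $\Lambda$ contains a unit vector and its negative, $\omega(\rho)\ge\sqrt{2/\pi}\,(\rho\wedge1)$.

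It follows that $r_t$ is well defined and decreasing in $t$. Also, $D_t=(\omega(r_t)/r_t)^2$ is nondecreasing, while $D_t/\sqrt t=\omega(r_t)$ is nonincreasing. Finally, for $\lambda\ge1$,
$$\phi(\lambda\rho)\le\lambda^2\phi(\rho),\qquad \phi(\rho+\rho')\asymp\phi(\rho)+\phi(\rho').$$

**The two designs.** For Gaussian contexts, Assumption 2(a) is Gaussian concentration, and (b) holds with $\kappa=1$. The cube law is the image of the Gaussian law under a coordinatewise $2$-Lipschitz map, so it also satisfies (a).

Now let $\Lambda$ be an ellipsoid with semi-axes $\lambda_j$. Let $E$ be the ellipsoid with the same axes and semi-axes $\rho\wedge\lambda_j$. Then $E\subseteq\Lambda_\rho\subseteq\sqrt2E$, and $\mathbb EH_E(\xi)^2=\sum_j(\rho\wedge\lambda_j)^2$ for any $\xi$ with mean zero and identity covariance. By (F1),
$$\big(\mathbb EH_{\Lambda_\rho}(\xi)\big)^2\asymp\omega(\rho)^2\asymp\sum_j\rho^2\wedge\lambda_j^2 \tag{2}$$
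with absolute constants. This gives (b).

### A.2 Proof of Theorem 1

Put $\bar\ell=\log(10KT/(\tilde p\delta))$, so that $\bar\ell\asymp\ell$. Call a rule *balanced* if it selects each arm with probability at least $p_0=\tilde p/(2K)$, averaged over the context. The rule that chooses uniformly among all arms is balanced and fair.

**Lemma 1.** Suppose $f_k(x)\in I_k(x)$ for every $k$. Then the rule in Step 4 is fair at $x$, and any selected arm has regret at most $\sum_k|I_k(x)|$. If this coverage holds on a set of contexts of probability at least $1-\tilde p/2$, the rule is balanced.

*Proof.* The interval of an excluded arm lies strictly to the left of the chosen component. So every excluded arm is strictly worse than every included arm, and all optimal arms are included. The component has length at most $\sum_k|I_k(x)|$. Arm $k$ has probability at least $1/K$ at every covered context in $Q_k$. ∎

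**Lemma 2.** Condition on the history before an epoch of length $n$ whose rule is balanced. Fix an arm $k$ and $\rho\in(0,1]$, and put
$$\chi_i=\mathbb I\{\pi_i=k\},\qquad e_n=\frac{\omega(\rho)}{\rho\sqrt n}+\sqrt{\bar\ell/n}.$$
There are constants $\gamma,c_1>0$ such that, with probability at least $1-4e^{-\bar\ell}$,
$$\sup_{v\in V_\rho}\Big|\frac1n\sum_i\chi_i\varepsilon_{k,i}\psi(z_i^\top v/\rho)\Big|\le c_1e_n, \tag{3}$$
$$\inf_{v\in V_\rho,\ \|v\|=\rho}\ \frac1n\sum_i\chi_i\psi(z_i^\top v/\rho)^2\ge2\gamma-c_1e_n. \tag{4}$$

*Proof.* The rule is fixed during the epoch, so the pairs $(z_i,\chi_i)$ are i.i.d. and independent of the epoch's noises.

Let $g_i$ be independent standard Gaussians or random signs. Given $g$, the vector $\sum_ig_i\xi_i$ satisfies the hypothesis of (F2) with $\tau=\kappa\|g\|$. Since $V_\rho\subseteq[-\rho,\rho]^2\times2\Lambda_\rho$ and $\rho\lesssim\omega(\rho)$,
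$$\mathbb E\sup_{v\in V_\rho}\Big|\sum_ig_iz_i^\top v\Big|\lesssim\sqrt n\,\omega(\rho). \tag{5}$$

Let $S=\{(\chi_i\psi(z_i^\top v/\rho))_{i\le n}:v\in V_\rho\}\subseteq[-1,1]^n$. Sudakov–Fernique and (5) give $\mathbb Ew(S)\lesssim\sqrt n\,\omega(\rho)/\rho$. Changing one pair changes $w(S)$ by at most $2$. So, by McDiarmid's inequality, $w(S)\lesssim ne_n$ except with probability $e^{-\bar\ell}$. Applying (F2) to the noise vector proves (3), except with further probability $2e^{-\bar\ell}$.

The function $\psi^2$ is $2$-Lipschitz, is bounded by $1$, and vanishes at $0$. Apply symmetrization, contraction, (5) and McDiarmid's inequality. Except with probability $e^{-\bar\ell}$, the averages in (4) are uniformly within $O(e_n)$ of their means.

To bound these means, we claim that for a constant $\tau_0\in(0,1/4]$ depending only on $p_0$,
$$\mathbb P(|z^\top v|<\tau_0)\le p_0/2\quad\text{for every unit vector }v=(v_0,v'). \tag{6}$$
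If $\|v'\|^2\le p_0/32$, then $|v_0|\ge1/2$, and Chebyshev's inequality gives $\mathbb P(|x^\top v'|>1/4)\le p_0/2$. Otherwise $x^\top v'$ has density at most $\sqrt{32/p_0}$ by (F1), and a small $\tau_0$ suffices. Since $\mathbb E\chi_i\ge p_0$, each mean is at least $2\gamma:=\tau_0^2p_0/2$. ∎

Interval lengths may be correlated with reward gaps. The next lemma shows that this costs only a constant factor.

**Lemma 3.** Let $\rho\in(0,1]$ and $\Delta=f_i-f_j$ with $i\ne j$. Then
$$\mathbb E\big[|\Delta(x)|\,\mathbb I\{|\Delta(x)|\le2KH_{V_\rho}(z)\}\big]\lesssim\omega(\rho)^2 .$$

*Proof.* We have $H_{V_\rho}(z)\le\rho+N(x)$ for the seminorm $N(x)=\rho|u|+2H_{\Lambda_\rho}(\xi)$. Put $M=\rho+2\mathbb EN/\tilde p$ and $E=\{N\le M\}$. Then $M\lesssim\omega(\rho)$ by (F2), and $\mathbb P(E^c)\le\tilde p/2$ by Markov's inequality.

The events $\{\Delta>h\}$ and $\{\Delta<-h\}$ each have probability at least $\tilde p$, so the affine function $\Delta$ is nonconstant. Since $\mathbb E\Delta^2\le12$, there is a constant $R$ with $\mathbb P(|\Delta|>R)\le\tilde p/4$.

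By (F1), the measure $\mathbb P(\Delta\in\cdot\,,\ x\in E)$ has a log-concave density. It gives mass at least $\tilde p/4$ to each of $[h,R]$ and $[-R,-h]$. Its density is therefore at least $\tilde p/(4R)$ at some point of each interval, and hence on all of $[-h,h]$. With the margin condition, this gives
$$\mathbb P\big(E\,\big|\,|\Delta|\le s\big)\ge\tilde p/(2RL)\qquad\text{for }0<s\le h .$$

For $s\le h$, apply (F1) to the law of $x$ conditioned on this slab, which is log-concave. For $s>h$, apply it to the unconditioned law and use $1\le s/h$. In both cases there is a constant $c>0$ with
$$\mathbb P(|\Delta|\le s,\ N>yM)\lesssim s\,e^{-cy}\qquad\text{for }y\ge1 .$$
Split the expectation according to $N\le M$ or $yM<N\le(y+1)M$, for $y=1,2,\dots$. The margin condition handles the first part. The total is $\lesssim\sum_{y\ge0}(y+2)^2M^2e^{-cy}\lesssim\omega(\rho)^2$. ∎

*Proof of Theorem 1.* Suppose the previous rule is balanced and $\rho=A(r_n+\nu_n)\le1$. Since $\rho\ge r_n$, we have $\omega(\rho)/\rho\le\sqrt n\,r_n$, and so $e_n\lesssim\rho/A$. Choose $A$ so that $c_1e_n+C/n\le\gamma\rho/3$. On the event of Lemma 2,
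$$M_k(\hat\beta_k)\le M_k(\beta_k)\le\gamma\rho/3.$$

Suppose $\|\beta_k-\hat\beta_k\|=\lambda\rho$ with $\lambda\ge1$. Then $v=(\beta_k-\hat\beta_k)/\lambda$ lies in $V_\rho$ and has norm $\rho$. Using $s\psi(s)\ge\psi(s)^2$ and (4),
$$\tfrac23\gamma\rho\ \ge\ M_k(\hat\beta_k)+M_k(\beta_k)\ \ge\ \frac\lambda n\sum_i\chi_i\,z_i^\top v\;\psi(z_i^\top v/\rho)\ \ge\ \gamma\rho,$$
a contradiction. Hence
$$\hat\beta_k-\beta_k\in V_\rho . \tag{7}$$

When (7) holds for all arms, the intervals cover at every context. The new rule is then fair everywhere and balanced, by Lemma 1. Induction over epochs proves uniform fairness, with failure probability at most $4KTe^{-\bar\ell}\le\delta$.

Every rule has expected regret $O(1)$ per round, so the failure event contributes $O(\delta T)=O(1)$. Otherwise, Lemmas 1 and 3 bound the regret per round by $O(\phi(\rho))$. This bound also holds when $\rho>1$, because then $\phi(\rho)\gtrsim1$.

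The epoch has at most $2n$ rounds, and $r_t+\nu_t$ decreases in $t$. Its regret is therefore $\lesssim\sum_{n/2<t\le n}\phi(r_t+\nu_t)$. Sum over epochs. The $O(1)$ terms are absorbed because $\phi(\nu_1)\gtrsim1$. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, let $\delta\le1/16$ and set
$$\eta=\min\Big\{\frac1{64K\sqrt{c_0}},\ \frac\sigma{4\kappa^2}\Big\}.$$

**Step 1. Instances and verification of the assumptions.** Let $m_k=(2k-1)/K-1$. For $v\in\eta\Lambda$, instance $v$ has $\mathcal N(0,\sigma^2)$ noise and means
$$f_k(x)=m_ku-\tfrac12m_k^2+\tfrac2K\,\xi^\top v\;\mathbb I\{k=1\}.$$
Assumption 1 holds. The slopes in $u$ differ by at least $2/K$, so conditioning on $\xi$ gives the margin condition with constant $K$.

If $|u-m_k|\le1/(2K)$, arm $k$ leads by at least $1/K^2$ in instance $0$. If also $|\xi^\top v|<1/(4K)$, it leads by more than $1/(2K^2)$ in instance $v$. These two events are independent. They have probabilities at least $1/(5K)$ and, by Chebyshev's inequality, $3/4$. Thus Assumption 3 holds. Chebyshev's inequality also gives
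$$\mathbb P\big(|\xi^\top v|>1/(2K)\big)\le1/(1024c_0). \tag{8}$$

Let $P_v^t$ be the law of $\mathcal F_{t-1}$ in instance $v$ without corruption. By the chain rule,
$$\mathrm{KL}(P_v^t\|P_{v'}^t)\le t\|v-v'\|^2/(2\sigma^2). \tag{9}$$

Put $s=u-(m_1+m_2)/2$, so that $f_1-f_2=\frac2K(\xi^\top v-s)$. On $|s|\le1/K$, the density of $s$ is at least $1/5$, and every arm $k\ge3$ trails arm 2 by at least $2/K^2$. Suppose that, at such a context, a rule gives the worse of arms 1 and 2 at least as much probability as the better. Its regret there is then at least
$$\tfrac1K\min\{|s-\xi^\top v|,\ 2/K\}. \tag{10}$$

**Step 2. Confidence and corruption terms.** This step uses only pointwise fairness. Fix $t$, a positive radius $\rho\in\{\sqrt{\ell/t},\,C/t\}$, and a point $\xi$ in the support. Let $v$ maximize $\xi^\top v$ over $\eta\Lambda_\rho$. Fix a context $x$ with this $\xi$ and with $0\le s\le\xi^\top v\wedge1/K$.

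The event $\mathcal E=\{p_t(2\mid x)>p_t(1\mid x)\}$ violates fairness in instance $v$. So it has probability at most $\delta$ there, under any corruption. We claim that $P_0^t(\mathcal E)\le1/2$.

If $\rho=\sqrt{\ell/t}$, then (F3) and (9) give $\ell P_0^t(\mathcal E)\le\ell/32+\log2\le\ell/2$.

If $\rho=C/t$, let the adversary in instance $v$ use $c_i=-\frac2K\xi_i^\top v\,\mathbb I\{\pi_i=1\}$ for as long as the budget permits. We have $\mathbb E\sum_{i<t}|\xi_i^\top v|\le\eta C$, so the budget lasts until round $t$ with probability at least $1-\eta$. Couple this experiment with the uncorrupted instance $0$, using the same contexts, noises and randomization. The two histories agree while the budget lasts. Thus $P_0^t(\mathcal E)\le\delta+\eta\le1/2$.

By (10), the expected regret at $x$ in instance $0$ is at least $s/(2K)$. Integrating over $s$ and $\xi$ shows that round $t$ costs $\gtrsim\mathbb E[1\wedge H_{\Lambda_\rho}(\xi)^2]$. By (F1), (F4) and Assumption 2(b), this is $\gtrsim\phi(\rho)$. Combining the two radii, every pointwise fair policy has
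$$R_T\gtrsim\sum_{t\le T}\phi(\nu_t)\quad\text{in the uncorrupted instance }0. \tag{11}$$

**Step 3. A prior built from hidden contexts.** Now let the policy be uniformly fair. Put $J=\lfloor\log_4T\rfloor\ge2$. For $1\le j\le J$, define
$$b_j=\eta2^{j-J-1},\qquad n_j=4^{2j-J},\qquad \rho_j=b_jr_{n_j}=\eta2^{-j-1}\sqrt{D_{n_j}} .$$
By Assumption 2(b), there is a finite symmetric set $S_j\subseteq b_j\Lambda_{r_{n_j}}\subseteq\rho_j\mathbb B$ with
$$W_j:=\mathbb EH_{S_j}(\xi)\ \ge\ \frac{b_j\,\omega(r_{n_j})}{2\kappa}=\frac{\rho_j\sqrt{D_{n_j}}}{2\kappa}=\frac{\eta D_{n_j}}{4\kappa\,2^j}. \tag{12}$$

Draw independent copies $\zeta_1,\dots,\zeta_J$ of $\xi$. They are independent of the arriving contexts and are never shown to the learner. Let $\theta_j$ maximize $\zeta_j^\top v$ over $v\in S_j$, with a fixed tie-breaking order. Run the uncorrupted instance $\theta=\sum_j\theta_j$. Since $\sum_jb_j\le\eta$, every sum $\sum_jv_j$ with $v_j\in S_j\cup\{0\}$ lies in $\eta\Lambda$.

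**Step 4. From the hidden context to a fresh context.** Fix $j$ with $D_{n_j}\ge64\kappa^2$ and a round $t\le4^j$. Condition throughout on $U=\theta-\theta_j$, which is independent of $\zeta_j$. Define
$$\hat S=\{v\in S_j:\ p_t\text{ is fair at every }x\in\mathcal X\text{ in instance }U+v\},$$
$$F(\xi)=\max_{v\in\hat S\cup\{0\}}\xi^\top v .$$
Both are determined by the history. The function $F$ is nonnegative, convex and $\rho_j$-Lipschitz. Let $\bar F$ be its integral against the law of $\xi$.

Given $\zeta_j$, the history has law $P^t_{U+\theta_j}$. Uniform fairness therefore gives $\theta_j\in\hat S$ with conditional probability at least $3/4$. On that event, $F(\zeta_j)\ge\zeta_j^\top\theta_j=H_{S_j}(\zeta_j)$. Hence
$$\mathbb EF(\zeta_j)\ge\tfrac34W_j. \tag{13}$$

Let $P$ be the joint law of $(\zeta_j,\mathcal F_{t-1})$, and let $Q$ be the product of the law of $\zeta_j$ with $P_U^t$. By (9), $\mathrm{KL}(P\|Q)\le4^j\rho_j^2/(2\sigma^2)$. Under $Q$, the function $F$ is independent of $\zeta_j$, so Assumption 2(a) gives
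$$\mathbb E_Q\,e^{\lambda(F(\zeta_j)-\bar F)}\le e^{\lambda^2\kappa^2\rho_j^2/2}\qquad(\lambda\ge0).$$
By (F3), (12) and the choice of $\eta$,
$$\mathbb E[F(\zeta_j)-\bar F]\le\frac{\kappa\,2^j\rho_j^2}\sigma=\frac{\kappa\eta\rho_j\sqrt{D_{n_j}}}{2\sigma}\le\frac{\kappa^2\eta}\sigma W_j\le\frac{W_j}4 .$$
Together with (13), this shows that the fresh context satisfies $\mathbb EF(\xi_t)=\mathbb E\bar F\ge W_j/2$.

**Step 5. Regret in one round.** Define
$$G=\max\big(\{0\}\cup\{\xi_t^\top(v-\theta_j):v\in\hat S\}\big).$$
Then
$$F(\xi_t)-|\xi_t^\top\theta_j|\le G\le2H_{S_j}(\xi_t).$$
By (12) and $D_{n_j}\ge64\kappa^2$, we have $\mathbb E|\xi_t^\top\theta_j|\le\rho_j\le W_j/4$. So $\mathbb EG\ge W_j/4$, while $\mathbb EG^2\le4c_0W_j^2$ by (F1). By (F4) and (8),
$$\mathbb P\Big(G\ge\frac{W_j}8,\ \ |\xi_t^\top\theta|\le\frac1{2K}\Big)\ge\frac1{256c_0}-\frac1{1024c_0}. \tag{14}$$

This event is independent of $u_t$. On it, let $v\in\hat S$ attain $G$. In instance $U+v$, arm 1 is at least as good as arm 2 whenever $s\le\xi_t^\top\theta+G$. The rule $p_t$ is fair for that instance, so it gives arm 1 at least as much probability as arm 2 at those contexts.

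In the true instance, arm 1 is worse than arm 2 whenever $s>\xi_t^\top\theta$. Integrate (10) over $0<s-\xi_t^\top\theta\le G\wedge1/(2K)$ and use (14). The Bayes regret of round $t$ is $\gtrsim1\wedge W_j^2$.

**Step 6. Summation over scales.** Let $\Psi(n)=n\phi(r_n)=n\wedge D_n^2$. The function $\Psi$ is nondecreasing, and $\Psi(n)/n$ is nonincreasing.

Call $j$ *large* if $D_{n_j}\ge64\kappa^2$. For large $j$, Step 5 and (12) show that the rounds $4^{j-1}<t\le4^j$ cost
$$\gtrsim4^j\wedge D_{n_j}^2\ge\Psi(n_j),$$
where we used $n_j\le4^j$. These blocks of rounds are disjoint and share the same prior. Hence some instance has
$$R_T\gtrsim\sum_{j\text{ large}}\Psi(n_j). \tag{15}$$

The intervals $(n_j/4,\,4n_j]$, for $1\le j\le J$, cover $[1,T]$. The $j$th interval contains at most $4n_j$ integers $t$, and each has $\phi(r_t)\le4\Psi(n_j)/n_j$. Their contribution to $\sum_t\phi(r_t)$ is at most $16\Psi(n_j)$.

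If $j$ is not large, these integers have $D_t\le D_{4n_j}\le2D_{n_j}<128\kappa^2$. Then $r_t\lesssim t^{-1/2}\le\nu_t$. Consequently,
$$\sum_{t\le T}\phi(r_t+\nu_t)\lesssim\sum_{j\text{ large}}\Psi(n_j)+\sum_{t\le T}\phi(\nu_t).$$
The theorem follows from (11) and (15). ∎

### A.4 Proofs in Section 4

#### A.4.1 Proof of Theorem 3

The lower bound is (11). For the upper bound, keep the epochs and Steps 1 and 4 of Algorithm 1, and use the following intervals in every epoch $q\ge1$.

Let $Z$ and $Y$ hold the regressors and rewards of arm $k$ in the previous epoch, which has length $n$. At context $x$, choose weights $\alpha$ minimizing
$$B(\alpha)=H_{\mathcal B}(z-Z^\top\alpha)+\sigma\sqrt{2\bar\ell}\,\|\alpha\|_2+C\|\alpha\|_\infty,$$
and set $I_k(x)=\alpha^\top Y\pm B(\alpha)$.

*Fairness.* The three terms of $B$ bound the bias, the noise and the corruption. The weights are independent of that epoch's noises. So, for fixed $x$, each interval fails to cover with probability at most $2e^{-\bar\ell}$. Lemma 1 and a union bound give pointwise fairness. By Fubini's theorem, Markov's inequality and Lemma 1, each rule is also balanced except with probability $4Ke^{-\bar\ell}/\tilde p\le\delta/T$.

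*Length.* Let $E=\sigma\sqrt{2\bar\ell}\,\mathbb B+C\mathbb B_1$, where $\mathbb B_1$ is the unit $\ell_1$ ball. The minimax theorem gives
$$\min_\alpha B(\alpha)=\min_\alpha\max_{v\in\mathcal B,\,e\in E}\big[z^\top v-\alpha^\top(Zv-e)\big]=\max\{z^\top v:\ v\in\mathcal B,\ Zv\in E\}.$$
The feasible set on the right is convex and contains $0$. Each of its points has $\|Zv\|_1/n\lesssim\nu_n$.

Put $\rho=A\nu_n$, and suppose $\omega(\rho)\le1/2$. Then $\rho\le1$ and $\rho\sqrt n\ge A$, so $e_n\lesssim1/A$. Take $A$ large, and work on the event of Lemma 2. By (4) and $|s|\ge\psi(s)^2$, every $v\in\mathcal B$ of norm $\rho$ has $\|Zv\|_1/n\ge\gamma A\nu_n$, and is therefore infeasible. So the feasible set lies in $V_\rho$, and each half-length is at most $H_{V_\rho}(z)$.

*Regret.* Lemmas 1 and 3 bound the regret at covered contexts by $O(\phi(\nu_n))$ per round. The same bound is trivial when $\omega(\rho)>1/2$. Some interval fails at $x_t$ with probability at most $2Ke^{-\bar\ell}\le T^{-2}$, which costs $O(1/T)$ per round by Cauchy–Schwarz. Unbalanced rules and failures of Lemma 2 cost $O(1)$ in total. Sum over epochs as in Theorem 1. ∎

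#### A.4.2 Proof of Theorem 4

*Upper bound.* Run Algorithm 1 with the constant half-length $\rho(1+\kappa\sqrt{2\bar\ell})$. When (7) holds for all arms, Assumption 2(a) shows that the intervals cover outside a set of contexts of probability at most $2Ke^{-\bar\ell}$. The rule is then balanced by Lemma 1, so the induction in Theorem 1 applies.

Realized fairness fails with probability at most $6KTe^{-\bar\ell}\le\delta$. By Lemma 1 and the margin condition, covered contexts cost $O(1\wedge\ell\rho^2)$ per round, a bound that is trivial when $\rho>1$. The exceptional events cost $O(1)$ in total, as in Theorem 3. Sum over epochs.

*Lower bound.* Use the instances of Section A.3 and put $\rho=\eta\sqrt{m/T}$. By a volume argument, $\eta\Lambda\cap\rho\mathbb B$ contains $16^m$ points at mutual distance at least $\rho/16$.

Let $v,v'$ be two of these points. By (F1), (F4) and (8), with constant probability $|\xi^\top(v-v')|\gtrsim\rho$ and both $\xi^\top v$ and $\xi^\top v'$ lie in $[-1/(2K),1/(2K)]$. For $s$ in the middle third between these two values, the instances order arms 1 and 2 oppositely. So (10) applies to at least one of them.

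Thus the one-round regrets of any rule in the two instances sum to at least $2c\rho^2$, for a constant $c>0$. A rule can therefore have regret below $c\rho^2$ for at most one packing point. Under the uniform prior on the packing, Fano's inequality and (9) bound the probability that this happens for the true point by
$$\frac{m/32+\log2}{m\log16}<\frac12.$$
Each round costs $\gtrsim\rho^2$, so the total is $\gtrsim m$. ∎

#### A.4.3 Proof of Theorem 5

Here $(r_t+\nu_t)^2\le2(D_T+\log T)/t$ for $t\le T$, and $D_T\ge D_1\gtrsim1$. Theorem 4 gives
$$\mathfrak R^{\rm R}\lesssim(D_T+\log T)\log^2T.$$
Since $\omega(r_t+\nu_t)\le(r_t+\nu_t)\sqrt{D_t}$, Theorem 2 gives $\mathfrak R^{\rm U}\lesssim T\wedge D_T(D_T+\log T)\log T$.

Theorem 2 also gives the two lower bounds
$$\mathfrak R^{\rm U}\gtrsim T\phi(r_T)=T\wedge D_T^2,\qquad \mathfrak R^{\rm U}\gtrsim\sum_{t\le T}1\wedge\frac{\log T}t\gtrsim\log^2T.$$
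Hence $\mathfrak R^{\rm U}\gtrsim T\wedge(D_T+\log T)^2$, and all the claims follow. ∎

#### A.4.4 Proof of Corollary 1

Let $m=d-2$. The inclusions $m^{-1/2}\mathbb B\subseteq\Lambda\subseteq\mathbb B$ give $1\wedge\sqrt m\rho\lesssim\omega(\rho)\le\sqrt m\rho$. So $\phi(\rho)\asymp1\wedge d\rho^2$ and $r_t\le\sqrt{m/t}$.

If $r_t\le m^{-1/2}$, its defining equation gives $r_t\asymp\sqrt{m/t}$. Otherwise $t<m^2$ and $\phi(r_t)\asymp1$. In both cases, $\phi(r_t)\asymp1\wedge d^2/t$.

Now apply Theorems 2 and 3, using that for $b\ge1$,
$$\sum_{t\le T}1\wedge\frac bt\asymp b\log\Big(1+\frac Tb\Big),\qquad \sum_{t\le T}1\wedge\frac{b^2}{t^2}\asymp T\wedge b .$$
When $\sqrt d\,C<1$, the corruption term is $O(1)$ and is absorbed. The last claim follows from Theorem 4. ∎

#### A.4.5 Proof of Proposition 1

*Lower bound.* Take the cube law and $\Lambda=\mathbb B$. Then $\|\beta_k\|\le\sqrt3$. By (6) and $p_0\le\tilde p$, we have $\mathbb E[zz^\top\mid Q_k]\succeq(\tau_0^2/2)I$. These instances belong to the stated class whenever $\lambda^*\le\tau_0^2/2$, so Corollary 1 applies. For $T\ge d^3$, the logarithm in that corollary is of order $\log T$.

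*Upper bound.* Use the same epochs, and choose uniformly among all arms while $n<Ad\ell$. Afterwards, apply Step 4 to intervals centered at the least squares predictions from the previous epoch, with half-length $\epsilon_n=A\sqrt{d(d+\ell)/n}$.

Suppose the previous rule gives each optimal arm probability at least $1/K$. Then $\mathbb E[\chi_iz_iz_i^\top]\succeq(\tilde p\lambda^*/K)I$, and $\|z_i\|^2\le dr^2$. By the matrix Chernoff inequality (Tropp, 2012), $Z^\top Z\succeq(n\tilde p\lambda^*/(2K))I$ except with probability
$$d\exp\big(-n\tilde p\lambda^*/(8Kdr^2)\big).$$
For large $A$, this is at most $e^{-\bar\ell}$.

Apply (F2) to the unit ball of the column space of $Z$. This gives $\|\hat\beta_k-\beta_k\|\lesssim\sqrt{(d+\ell)/n}$, except with further probability $2e^{-\bar\ell}$. For large $A$, the intervals then cover at every context. Induction over epochs proves uniform fairness.

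By the margin condition, each such epoch costs $O(n\epsilon_n^2)=O(d(d+\ell))$, and there are $O(\log T)$ epochs. Reward gaps are $O(\sqrt d)$, so the initial epochs and the failure event cost $O(d^{3/2}\ell)$. Adding these terms proves the bound. ∎

#### A.4.6 Proof of Corollary 2

By (2), $\omega(\rho)^2\asymp\sum_{j\le d-2}\rho^2\wedge j^{-a}$. Since $d-2\ge T$, this gives
$$\phi(\rho)\asymp\omega(\rho)^2\asymp1\wedge\rho^{2-2/a}\qquad\text{for }\rho\ge T^{-1/2}.$$

For $1\le t\le T$, the radius $\rho=t^{-a/(2a+2)}$ satisfies $\omega(\rho)\asymp\sqrt t\rho^2$. Because $\omega(\rho)/\rho$ is nonincreasing, it follows that $r_t^2\asymp t^{-a/(a+1)}$. Therefore
$$\phi(r_t)\asymp t^{-\frac{a-1}{a+1}},\qquad \phi(\nu_t)\asymp\Big(1\wedge\frac{\log T}t\Big)^{1-1/a}+\Big(1\wedge\frac Ct\Big)^{2-2/a}.$$
Summing over $t$ in Theorems 2 and 3 gives the rates for $\mathfrak R^{\rm U}$ and $\mathfrak R^{\rm P}$, where we use $1/a<2/(a+1)$. The upper bound on $\mathfrak R^{\rm R}$ follows from Theorem 4.

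Finally, let $m=\lfloor T^{1/(a+1)}\rfloor$. In its first $m$ coordinates, $\Lambda$ contains a ball of radius $m^{-a/2}\ge\sqrt{m/T}$. Theorem 4 then gives $\mathfrak R^0\gtrsim m$. ∎
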